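# Approximating Optimal Adaptive Containment of Sensitive Information on Arbitrary Networks, with Slack in the Probabilities and the Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**—A platform that suppresses a rumor by lowering diffusion probabilities also suppresses harmless traffic. The best trade-off is attained by a policy that reacts to the cascade, and this policy solves a Markov decision process with $2^n$ states. We show that its value can be approximated in quasi-polynomial time on every network and for every horizon. In our model, $N$ diffusion attempts succeed independently with probabilities $w_j\le 1/2$, the manager screens them one at a time, each blocked message costs one unit, and sensitive users stay sensitive. Let $\mathrm{OPT}(w,B)$ be the least expected number of sensitive users under expected cost at most $B$. For fixed $\varepsilon$, and up to inverse-polynomial additive errors, we compute a number between $\mathrm{OPT}(w,(1+\varepsilon)B)$ and $\mathrm{OPT}((1+\varepsilon)w,B)$ in time $\exp(O(\log^5(N+n)))$. We also construct a policy with this guarantee, up to a further factor $1+\varepsilon$, in expected time $\exp(O(\sqrt{1+B}\,\log^5(N+n)))$. A quasi-polynomial policy for large budgets remains open.

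**Index Terms**—Information diffusion, adaptive influence minimization, approximation schemes, multistage stochastic optimization

## 1 Introduction

Rumors and leaked private content travel over the same social links as news and advertisements. A network manager who throttles a link therefore pays in lost non-sensitive diffusion. Wu et al. [1] asked how the manager should adjust diffusion probabilities over time, so as to minimize the sensitive diffusion while keeping this loss under control.

Existing approaches fall into two groups. The first chooses the links to block before the diffusion starts [2]–[4], and so cannot use what the cascade reveals. The second reacts to the cascade [1], [5]. The algorithms of [1], for example, minimize the expected two-hop diffusion in each round, and their regret is measured against the best choice for that round. This does not tell the manager how well the best policy for the whole process would do.

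That question is difficult because the effect of blocking one message depends on how all later messages will be handled. Dynamic programming needs a state for each set of sensitive users. General sampling methods either take time exponential in the number of decisions [6], or incur an error proportional to that number [7], [8]. Here the number of decisions is the number of links times the number of rounds, which can be far larger than the optimum.

In this paper we approximate the fully adaptive optimum with no assumption on topology, degrees or horizon. We assume independent attempts of probability at most $1/2$, screened one at a time at unit cost, with no recovery and a budget that holds in expectation. Our contributions are as follows.

(1) We estimate the optimal diffusion size in quasi-polynomial time, with a slack of $1+\varepsilon$ in the probabilities and the budget and a small additive error (Theorem 1). To our knowledge, this is the first such scheme for adaptive containment on arbitrary networks.

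(2) We construct a policy with the same guarantee, up to a factor $1+\varepsilon$ in diffusion size. Its expected running time is exponential in the square root of the budget, up to logarithmic factors (Theorem 2). It is thus quasi-polynomial for polylogarithmic budgets.

(3) Both results rest on a structural fact (Proposition 1). Suppose that the manager may cut links fractionally, and may also cut them in hindsight at a polylogarithmic price. These powers are worth no more than the slack in (1).

(4) We extend both results to semi-known networks, given a log of ordinary traffic and a lower bound on the nonzero probabilities (Corollary 1).

Section 2 formulates the problem. Sections 3 and 4 treat fully-known and semi-known networks. Section 5 reviews related work and Section 6 concludes. The lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 Network Model

There are $n$ users, and a nonempty set of them, the *sources*, is sensitive at the start. Time consists of *slots* $j=1,\dots,N$, grouped into consecutive *rounds*. Slot $j$ carries a directed link $(u_j,v_j)$ and a diffusion probability $w_j$. A network with $m$ links that runs for $T$ rounds has $N=mT$ slots. Links and probabilities may change between rounds. The input satisfies $w_j\le1/2$.

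### 2.2 Diffusion Model

Slot $j$ *fires* with probability $w_j$, independently of the others. The manager sees whether it fires, and may *block* it before the next slot. If it fires, is not blocked, and $u_j$ was sensitive when the round began, then $v_j$ is sensitive from then on.

**Definition 1. (Policy.)** A policy is a possibly randomized rule for blocking that uses only the slots seen so far. Its *loss* is the expected number of blocked firings. Its *size* is the expected number of sensitive users at the end.

Blocking with probability $1-\beta_j/w_j$ lowers the diffusion probability to $\beta_j$. The loss is therefore the expected total probability removed, $\mathbb E\sum_j(w_j-\beta_j)$.

### 2.3 Problem Formulation

**Problem statement.** Given a budget $0\le B\le N$, find the least size $\mathrm{OPT}(w,B)$ of a policy with loss at most $B$.

This also covers compensation by promotion. Suppose that original probabilities $w_j^0$ may be moved anywhere in $[0,w_j]$, provided that their expected sum does not fall. This is the case $B=\sum_j(w_j-w_j^0)$.

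We take from [1] the repeated attempts and the use of total probability to measure loss. The control model differs. In [1] the manager acts once per two hops, and conserves the sum over the links leaving sensitive users in every round. Here every attempt can be screened, and the budget holds in expectation over the run.

If $w\le w'$, a policy for $w'$ can be run on $w$ by inventing the missing firings. This increases neither its loss nor its size. Hence $\mathrm{OPT}(w,B)$ is nondecreasing in $w$.

Running times count arithmetic operations and draws of uniform random numbers. Logarithms and entropies are natural, and $|z|$ denotes the sum of a nonnegative vector $z$.

## 3 Adaptive Containment in Fully-known Networks

**Solution overview.** We relax a policy to a fractional cut. Part of the cut is bought online, and the rest is bought in hindsight at price $\alpha$. This price caps the gradients, so the relaxation can be solved by a recursion of polylogarithmic depth. We then round the solution to an integral cut that can be followed online, given a short hint about the future. Finally, the policy invents a hint, and uses the slack in the probabilities to keep the real process consistent with it.

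Fix $0<\varepsilon\le1/3$ and $0<\delta<1$. Put
$$W=N+n,\qquad x=\frac{3W}{\varepsilon\delta},\qquad L=\lceil10\ln x\rceil .$$
It suffices to prove the theorems with $O(\varepsilon)$ and $O(\delta)$ in place of $\varepsilon$ and $\delta$, since rescaling changes $L$ by a constant factor. In the lemmas and proofs we therefore assume that $1/\varepsilon$ is an integer of at least $20$. Let
$$p=(1+\varepsilon)w,\qquad \rho=(4/5)^L,\qquad U=3L^2N^2/\varepsilon,\qquad \alpha_0=4L^3/\varepsilon^2,$$
and let $\alpha\ge\alpha_0$ be an integer. Since $\rho\le x^{-2}$, $e^{-L}\le x^{-10}$ and $L\le x$, we have
$$2W\rho\le\delta,\qquad LN\rho\le\varepsilon\delta,\qquad (U+1)e^{-L}\le\varepsilon\delta. \tag{1}$$

### 3.1 Mapping Adaptive Containment into Cuts

A *scenario* $X\in\{0,1\}^N$ lists the slots that fire. Random scenarios are always drawn with the enlarged probabilities $p$.

The acyclic graph $G(X)$ has an initial copy of each user and a sink. Each fired slot $j$ creates a new copy $z_j$ of $v_j$, with two incoming arcs:

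- a *waiting arc* from the previous copy of $v_j$;
- a *slot arc* from the copy of $u_j$ that was latest when the round began.

A *user arc* joins the last copy of each user to the sink. A *route* is a path from the initial copy of a source to the sink. A *cut* is a set of slot arcs and user arcs that meets every route. The slots blocked by a policy, together with the arcs of the users who end up sensitive, form a cut.

A *cover* is a triple $(\ell,d,y)$ of nonnegative vectors, with $\ell,d$ indexed by fired slots and $y$ by users, under which every route has length at least $1$. Here slot arc $j$ has length $\ell_j+d_j$, user arc $v$ has length $y_v$, and waiting arcs have length $0$.

**Definition 2. (Plan.)** A plan uses randomness $\omega$, independent of $X$, and assigns to each $(\omega,X)$ a cover in which $\ell_j$ depends only on $\omega$ and $X_{\le j}$. Its *price* is $c=\mathbb E[|\ell|+\alpha|d|]$ and its *size* is $g=\mathbb E|y|$.

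The lengths $d$ may depend on the whole future.

### 3.2 Algorithm for Computing a Plan

Fix a multiplier $\lambda>0$. Given $X$ and $\ell$, linear programming duality gives
$$\min_{(\ell,d,y)\text{ a cover}}\Big(\alpha|d|+\frac{|y|}{\lambda}\Big)=\max_f\Big(\mathrm{val}(f)-\sum_j\ell_jf_j\Big). \tag{2}$$
The maximum is over flows along routes, with capacity $\alpha$ on slot arcs and $1/\lambda$ on user arcs. This is a minimum-cost flow problem, and we fix a deterministic polynomial-time solver for both sides.

**Algorithm 1: Plan for multiplier $\lambda$**

1. Set $\eta=\varepsilon/\alpha$ and $K=\alpha L/\varepsilon^2$. Draw independent scenarios $Y^0,\dots,Y^{K-1}$.
2. Define $\ell^0_j(X)=\delta/N$ for each fired slot $j$.
3. For $r=0,\dots,K-1$, let $f^r(X)$ be the optimal flow in (2) for $\ell^r(X)$, and define
$$\hat f^r_j(X)=f^r_j(X_{\le j},Y^r_{>j}),\qquad \ell_j^{r+1}(X)=\ell_j^r(X)\big(1+\eta(\hat f_j^r(X)-1)\big).$$
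4. Draw $r$ uniformly from $\{0,\dots,K-1\}$. On scenario $X$, the plan returns $\ell^r(X)$ and the optimal $(d,y)$ in (2).

These functions are never tabulated. Evaluating $\ell^{r+1}$ on one scenario takes at most $N+1$ evaluations of $\ell^r$. One evaluation of the plan thus takes time $(N+1)^K\,\mathrm{poly}(W)$.

**Lemma 1.** *The price $c_\lambda$ and size $g_\lambda$ of this plan satisfy*
$$g_\lambda+\lambda c_\lambda\le \mathrm{OPT}(p,B)+\lambda\big((1+4\varepsilon)B+\delta\big).$$

The proof is in Appendix A.

### 3.3 From Plans to Policies

Two obvious roundings fail. Cutting at a random distance under $\ell+d$ can make every decision depend on the future. Keeping $\ell$ and rounding only $d$ is a length-bounded cut problem, and such problems have polynomial integrality gaps [9]. We round both parts gradually, and record only what an online observer cannot work out.

**Lemma 2.** *Given a plan, one can enlarge $\omega$ by independent randomness and assign to each $(\omega,X)$ a cut $C$ and a hint $Z$ with the following properties.*

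1. *Whether a fired slot $j$ lies in $C$ is determined by $\omega$, $Z$ and $X_{\le j}$.*
2. *In expectation, $C$ has at most $e^{4\varepsilon}\mathbb E|\ell|+\mathbb E|d|+2N\rho$ slot arcs and at most $g+n\rho$ user arcs.*
3. *$Z$ is a subset of a fixed set of at most $U$ elements, and $\mathbb E|Z|\le(3L^2/\varepsilon)\,\mathbb E|d|+N\rho$.*

*Computing $Z$, or performing the test in 1, takes one evaluation of the plan and $\mathrm{poly}(W,L)$ further time.*

The proof is in Appendix B. The size of the hint is governed by the total of $d$, however many tiny entries $d$ has.

**Algorithm 2: Policy for the real probabilities $w$**

1. Draw $(\omega,X)$, compute $Z$, and discard $X$.
2. Build a virtual scenario $\tilde X$ slot by slot. At slot $j$, let
$$q_j=\Pr(X_j=1\mid\omega,\ Z,\ X_{<j}=\tilde X_{<j}).$$
3. If the real slot fires, set $\tilde X_j=1$ with probability $\min\{1,q_j/w_j\}$. If it does not, set $\tilde X_j=1$ with probability $(q_j-w_j)^+/(1-w_j)$.
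4. Block a real firing if $\tilde X_j=0$, or if the test of Lemma 2 applied to $\tilde X_{\le j}$ puts $j$ in $C$.

**Lemma 3.** *The size of this policy is at most the expected number of user arcs in $C$. Its loss is at most the expected number of slot arcs in $C$ plus $(L\,\mathbb E|Z|+Ue^{-L})/\varepsilon$.*

The proof is in Appendix C.

**Proposition 1.** *For every plan with price $c$ and size $g$, Algorithm 2 has loss at most $e^{4\varepsilon}c+3\delta$ and size at most $g+\delta$.*

*Proof.* By Lemmas 2 and 3 and (1), the size is at most $g+\delta$, and the loss is at most
$$e^{4\varepsilon}\mathbb E|\ell|+(1+3L^3/\varepsilon^2)\,\mathbb E|d|+3\delta .$$
The coefficient of $\mathbb E|d|$ is at most $\alpha$. □

### 3.4 Performance Analysis and Complexity

**Theorem 1.** *For every instance of Section 2, a randomized algorithm with running time $\exp(O(L^5/\varepsilon^4))$ outputs a number $S$ such that, with probability at least $1-\delta$,*
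$$\mathrm{OPT}\big(w,(1+\varepsilon)B+\delta\big)-\delta\ \le\ S\ \le\ \mathrm{OPT}\big((1+\varepsilon)w,B\big)+\delta .$$

*Proof.* Take $\alpha=\alpha_0$. Write $\Phi=\mathrm{OPT}(p,B)$ and $B'=(1+4\varepsilon)B+2\delta\le4N$. Let $\Lambda$ consist of the positive multiples of $\delta/(4N)$, up to the first one that is at least $n/\delta$. By Lemma 1,
$$g_\lambda\le\Phi+\lambda(B'-c_\lambda)\qquad(\lambda\in\Lambda). \tag{3}$$

We first show that some mixture of these plans has price at most $B'$ and size at most $\Phi+\delta$. For the largest $\lambda$, Lemma 1 and $\Phi\le n$ give $c_\lambda\le B'$. Let $\lambda'$ be the smallest element of $\Lambda$ with $c_{\lambda'}\le B'$. If it is the first element of $\Lambda$, then (3) gives $g_{\lambda'}\le\Phi+\delta$.

Otherwise, let $\lambda$ be its predecessor. Choose $\mu\in[0,1]$ with
$$\mu(c_\lambda-B')=(1-\mu)(B'-c_{\lambda'})=:t,\qquad 0\le t\le B'.$$
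The mixture with weights $\mu$ and $1-\mu$ has price $B'$. By (3), its size is at most $\Phi+(\lambda'-\lambda)t\le\Phi+\delta$.

The algorithm estimates every $c_\lambda$ and $g_\lambda$ to within $\delta$ by independent evaluations. The entries of $\ell$ are at most $2$ (Appendix A), and those of an optimal $(d,y)$ are at most $1$. By Hoeffding's inequality, $e^{O(L)}$ evaluations suffice with probability $1-\delta$. A linear program then finds the mixture of least estimated size among those of estimated price at most $B'+\delta$. Its estimated size is the output $S$.

The mixture constructed above is feasible for this program, so $S\le\Phi+2\delta$. The mixture that the program finds is itself a plan, with true price at most $B'+2\delta$ and true size at most $S+\delta$. Proposition 1 gives
$$\mathrm{OPT}\big(w,\ e^{4\varepsilon}(B'+2\delta)+3\delta\big)\le S+2\delta .$$
Rescaling $\varepsilon$ and $\delta$ gives both inequalities. The running time follows from $K=4L^4/\varepsilon^4$. □

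Theorem 1 uses only the existence of the policy in Algorithm 2. To run that policy we must also sample scenarios conditionally on the hint. Raising $\alpha$ shortens the hint and makes this cheaper.

**Theorem 2.** *For every instance of Section 2, a randomized algorithm constructs, with probability at least $1-\delta$, a policy for $w$ with*
$$\text{loss}\le(1+\varepsilon)B+\delta,\qquad \text{size}\le(1+\varepsilon)\,\mathrm{OPT}\big((1+\varepsilon)w,B\big)+\delta .$$
*The construction, and a complete run of such a policy, take expected time $\exp(O(\sqrt{1+B}\,L^5/\varepsilon^4))$.*

*Proof.* Put $k=1+B$ and $\alpha=\alpha_0\lceil\sqrt k\rceil$, and find a plan as in Theorem 1. Its price is at most $B'+2\delta\le4k$, so $\mathbb E|d|\le4k/\alpha\le\sqrt k\,\varepsilon^2/L^3$. Lemma 2 and (1) give
$$\mathbb E|Z|\le4\varepsilon\sqrt k/L .$$
Call a hint *short* if it has at most $4\sqrt k/L$ elements. By Markov's inequality, $Z$ is short with probability at least $1-\varepsilon$. There are at most $(U+1)^{4\sqrt k/L}\le e^{4\sqrt k}$ short hints.

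We modify Algorithm 2 in two ways.

First, replace $q_j$ by the frequency $\hat q_j$ of $X_j=1$ among $\lceil N^2/\delta^2\rceil$ fresh draws from the conditional distribution. This estimate is unbiased, so the distribution of $(\omega,Z,\tilde X)$ does not change. The probability that slot $j$ really fires while $\tilde X_j=0$ grows by at most $\mathbb E|\hat q_j-q_j|\le\delta/N$. The loss bound therefore grows by at most $\delta$.

Second, repeat step 1 until $Z$ is short. This conditions on an event of probability at least $1-\varepsilon$, so it multiplies both bounds by at most $1/(1-\varepsilon)$. Proposition 1 and rescaling now give the stated guarantees.

For each conditional draw, sample $X_{\ge j}$ repeatedly until the completed scenario has hint $Z$. The expected number of trials is
$$\frac{1}{\Pr(Z\text{ short})}\ \mathbb E\left[\frac{\mathbf 1\{Z\text{ short}\}}{\Pr(Z\mid\omega,X_{<j})}\right]\le\frac{e^{4\sqrt k}}{1-\varepsilon},$$
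because, given $\omega$ and $X_{<j}$, each short hint contributes at most $1$ to the expectation. Each trial evaluates the plan once, and now $K=O(\sqrt k\,L^4/\varepsilon^4)$. □

**Remark.** For most intensities of a given network, the slack in the probabilities can be removed. Let $u$ be uniform in $[0,1]$, and let $\varepsilon'=\varepsilon^2/(2+2\ln n)$. The function $\psi(u)=\ln\mathrm{OPT}(2^{-u}w,B)$ is nonincreasing on $[-1,1]$, with values in $[0,\ln n]$. Hence $\mathbb E[\psi(u-2\varepsilon')-\psi(u)]\le\varepsilon^2$. By Markov's inequality, with probability at least $1-\varepsilon$,
$$\mathrm{OPT}\big((1+\varepsilon')2^{-u}w,B\big)\le e^{\varepsilon}\,\mathrm{OPT}(2^{-u}w,B).$$
For these $u$, Theorems 1 and 2 with accuracy $\varepsilon'$ compare against the optimum of the same network, up to the factor $e^\varepsilon$. For fixed $\varepsilon$, the exponents in the running times grow by a polylogarithmic factor.

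## 4 Adaptive Containment in Semi-known Networks

Suppose that each of $m$ candidate links has an unknown probability that is the same in every round. Each probability is either $0$ or lies in $[w_{\min},1/2]$, where $w_{\min}$ is known. The manager has a log of ordinary traffic, which shows the links that fired in independent past rounds.

**Corollary 1.** *A log of $O(\log(2m/\delta)/(\varepsilon^2w_{\min}))$ rounds suffices for Theorems 1 and 2 to hold with probability at least $1-2\delta$, with $\mathrm{OPT}((1+\varepsilon)^2w,B)$ in place of $\mathrm{OPT}((1+\varepsilon)w,B)$.*

*Proof.* Multiply the observed frequencies by $1+\varepsilon/2$ and cap them at $1/2$. By the Chernoff bound, the result $\hat w$ satisfies $w\le\hat w\le(1+\varepsilon)w$ with probability at least $1-\delta$. Apply the theorems to $\hat w$, and use the monotonicity of Section 2.3. □

## 5 Related Works

For static blocking with deterministic diffusion, Hayrapetyan et al. [3] give constant bicriteria approximations. For random diffusion, Babay et al. [4] obtain an $(O(n^{2/3}),O(n^{2/3}))$ bicriteria approximation on general graphs, and better bounds on special classes. Our covers extend the path linear program of [4] to lengths that depend on the history. These results concern a different benchmark and a single-attempt model. Adaptive blocking is studied in [1], [5], and adaptive curing in [10].

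Approximating the best online policy, as opposed to a clairvoyant one, is studied for matching in [11]. Swamy and Shmoys [6] give approximation schemes for stochastic linear programs with a fixed number of stages. The closest algorithms are those of Cetin, Chen and Goldberg [7] and of Zhang and Jaillet [8]. They handle many stages by evaluating gradient iterates recursively, with additive error $\varepsilon$ per stage under boundedness assumptions. Algorithm 1 uses their idea, together with multiplicative weights [12]. The new step is Proposition 1, which shows that the gradients can be capped at a polylogarithmic value.

Several other ingredients have precedents. Charging for knowledge of the future is the principle of information relaxations [13]. The sequential coupling in Lemma 3 follows Marton [14], and it is related to the online tampering of [15]. Comparison with a slightly handicapped optimum is resource augmentation [16].

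## 6 Conclusion and Future Work

With independent attempts screened at unit cost, the optimal adaptive trade-off between sensitive diffusion and information loss can be estimated in quasi-polynomial time on every network, given a slack of $1+\varepsilon$ in the probabilities and the budget. The results are theoretical, and the algorithms are not practical as stated.

We did not obtain a quasi-polynomial policy for all budgets. The only missing step is sampling a scenario conditionally on its hint. Widely varying blocking costs, unblockable random hops, and budgets that must hold in every run are also not covered.

## Appendix A: Proof for Lemma 1

Fix $X$, the scenarios $Y^r$, and a fired slot $j$. An optimal flow in (2) uses no route of $\ell$-length above $1$. The scenario $(X_{\le j},Y^r_{>j})$ has the same value of $\ell^r_j$ as $X$. So $\ell_j^r>1$ implies $\hat f_j^r=0$, and the length then decreases. One step multiplies a length by at most $1+\varepsilon$. Hence $\ell_j^r\le2$ for all $r$.

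The update telescopes:
$$\frac1K\sum_r(1-\hat f_j^r)\ell_j^r=\frac{\ell_j^0-\ell_j^K}{\eta K}\le\frac{\delta}{N}. \tag{4}$$
Next, use $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and $(f-1)^2\le\alpha f+1$ for $0\le f\le\alpha$. They give
$$L\ge\ln\frac{2N}{\delta}\ge\ln\frac{\ell_j^K}{\ell_j^0}\ge\eta\sum_r\big((1-\varepsilon)\hat f_j^r-1-\eta\big).$$
Since $\eta K=L/\varepsilon$ and $\eta\le\varepsilon$,
$$\frac1K\sum_r\hat f_j^r\le\frac{1+2\varepsilon}{1-\varepsilon}\le1+4\varepsilon. \tag{5}$$

Run an optimal policy for $(p,B)$ on $X$, with independent coins. Let $b_j$ indicate that it blocks slot $j$, and let $s$ be its final number of sensitive users. These slots and users form a cut, so
$$\mathrm{val}(f^r)\le\sum_jb_jf_j^r+s/\lambda .$$
By (2), the cover at iteration $r$ satisfies
$$|\ell^r|+\alpha|d|+\frac{|y|}\lambda=\mathrm{val}(f^r)+\sum_j(1-f_j^r)\ell_j^r\le\frac s\lambda+\sum_jb_jf_j^r+\sum_j(1-f_j^r)\ell_j^r,$$
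where the sums range over fired slots.

Condition on $X_{\le j}$, on $Y^0,\dots,Y^{r-1}$, and on the policy's coins. Then $b_j$ and $\ell_j^r$ are fixed, while $f_j^r$ and $\hat f_j^r$ have the same distribution. We may therefore replace $f^r_j$ by $\hat f^r_j$ under the expectation. Averaging over $r$ and applying (4) and (5) gives
$$c_\lambda+g_\lambda/\lambda\le\mathrm{OPT}(p,B)/\lambda+(1+4\varepsilon)B+\delta. \qquad\square$$

## Appendix B: Proof for Lemma 2

Put $\sigma=\varepsilon/L$. For a cover $(\ell,d,y)$ and a user copy $z$, let $D(z)$ be the distance from the sources' initial copies to $z$ under $\ell+d$, truncated at $1$.

### B.1 Describing Distances with Few Corrections

An *observer* sees the slots in order, together with their lengths $\ell_j$, but never sees $d$. A *correction* is a triple $(j,a,b)$ of positive integers with $j,a\le N$ and $b\le2/\sigma$.

**Lemma B.1.** *There is a fixed deterministic observer with the following property. For every scenario and cover, there is a set of at most $2|d|/\sigma$ corrections, computable in polynomial time, given which the observer holds after each slot estimates*
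$$D(z)-\sigma\le\hat D(z)\le D(z)$$
*for all copies $z$ created so far.*

*Proof.* On initial copies, the observer sets $\hat D=D$, which is $0$ for sources and $1$ otherwise. Every other copy has a *floor* $F(z)$, initially $0$, and the estimate
$$\hat D(z)=\max\Big\{F(z),\ \min\big\{1,\ \min_{e=(z',z)}(\hat D(z')+\ell_e)\big\}\Big\},$$
with $\ell_e=d_e=0$ on waiting arcs. Estimates are recomputed whenever floors rise, so they never decrease. Write $E=D-\hat D$. We maintain three invariants:

- (a) $F\le D$, which gives $\hat D\le D$ by induction along the arcs;
- (b) if $F(z)>0$, then $D(z)-F(z)\le\sigma/2$;
- (c) after each slot, $E\le\sigma$ on all existing copies.

Consider any copy $z$ with $E(z)>\sigma/2$. It is not initial, it has $\hat D(z)<1$, and by (b) it has $F(z)=0$. So $\hat D(z)=\hat D(z')+\ell_e$ for some arc $e=(z',z)$. Call the first such arc its *parent arc*. The observer can identify it. Since $D(z)\le D(z')+\ell_e+d_e$,
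$$E(z)\le E(z')+d_e. \tag{6}$$

Suppose that a new copy $z_j$ has $E(z_j)>\sigma$. Follow parent arcs backward from $z_j$ until reaching a copy with error at most $\sigma/2$. Let $a$ be the number of arcs followed. By (6), their total $d$-length exceeds $\sigma/2$.

Issue the correction $(j,a,b)$ with $b=\lfloor2E(z_j)/\sigma\rfloor$. The observer retraces these $a$ arcs. Using its estimates from before the correction, it sets $F(z_j)=\hat D(z_j)+b\sigma/2$, and sets $F(z)=\hat D(z)+\sigma/2$ at the heads of the other arcs.

Those other heads had errors in $(\sigma/2,\sigma]$ by (c), so (a) and (b) hold for them. They hold for $z_j$ by the choice of $b$. Thus (c) is restored.

Each of the $a$ heads now has error at most $\sigma/2$, and errors never increase. It cannot be a head in a later correction. Different corrections therefore use disjoint sets of arcs, each of $d$-length above $\sigma/2$. There are at most $2|d|/\sigma$ of them. □

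### B.2 One Rounding Step

Let $(\ell,d,y)$ be a cover with entries in $[0,1]$. Write $D_j$ for $D$ at the tail of slot arc $j$, and $\hat D_j$ for the observer's estimate of it just before slot $j$. Write $D_v$ for $D$ at the tail of user arc $v$.

Draw $\tau$ uniformly from $[0,1]$, and define the periodic sets
$$I=\tau+[0,\tfrac14]+\mathbb Z,\qquad I^+=\tau+[-\sigma,\tfrac14]+\mathbb Z .$$
With $\mathrm{len}$ denoting Lebesgue measure, put
$$\begin{aligned}
\ell_j'&=\min\big\{1,\ 4\,\mathrm{len}([\hat D_j,\hat D_j+\ell_j]\cap I^+)\big\},\\
d_j'&=4\,\mathrm{len}([D_j+\ell_j,D_j+\ell_j+d_j]\cap I),\\
y_v'&=4\,\mathrm{len}([D_v,D_v+y_v]\cap I).
\end{aligned}$$
All new entries lie in $[0,1]$. Given $\tau$ and the corrections, the observer can compute $\ell_j'$ at slot $j$. The step has three further properties.

*It produces a cover.* Fix a route. Associate with slot arc $j$ the interval $[D_j,D_j+\ell_j+d_j]$, and with user arc $v$ the interval $[D_v,D_v+y_v]$. The latter reaches $1$ because $(\ell,d,y)$ is a cover.

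For $t\in[0,1)$, take the last copy on the route with $D\le t$. Its outgoing arc is not a waiting arc, and the interval of that arc contains $t$. So the intervals cover $[0,1)$, and their intersections with $I$ have total measure at least $1/4$. Since $0\le D_j-\hat D_j\le\sigma$,
$$\ell_j'\ge4\,\mathrm{len}([D_j,D_j+\ell_j]\cap I).$$
The new length of the route is therefore at least $1$.

*It nearly preserves expectations.* None of the intervals depends on $\tau$. Hence
$$\mathbb E_\tau\ell_j'\le(1+4\sigma)\ell_j,\qquad\mathbb E_\tau d_j'=d_j,\qquad\mathbb E_\tau y_v'=y_v. \tag{7}$$

*It makes entries integral.* Entries equal to $0$ or $1$ do not change. An interval of length at most $1/2$ misses $I^+$ with probability at least $1/4-\sigma\ge1/5$. An interval of length above $1/2$ contains a whole component of $I$ with probability at least $1/4$. So each entry lands in $\{0,1\}$ with probability at least $1/5$.

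### B.3 The Cut and the Hint

Truncate the entries of the plan's cover at $1$, which leaves it a cover. Apply the rounding step $L$ times, with independent shifts that are added to $\omega$. Each step uses its own distances, observer and corrections.

Let $C$ be the set of arcs with positive final length. It is a cut, because the final triple is a cover. Let $Z$ consist of all corrections, each labeled by its step, together with the slots whose final $d$-entry is positive.

At slot $j$, the original $\ell_j$ is determined by $\omega$ and $X_{\le j}$. Given $Z$, the $L$ observers compute its successive versions. The hint also says whether the final $d_j$ is positive. This proves property 1.

Each final entry lies outside $\{0,1\}$ with probability at most $\rho$. It is therefore positive with probability at most its expectation plus $\rho$. Property 2 follows from (7) and $(1+4\sigma)^L\le e^{4\varepsilon}$.

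By (7), the expected total of $d$ is the same at every step. Lemma B.1 gives
$$\mathbb E|Z|\le(2L/\sigma+1)\,\mathbb E|d|+N\rho\le(3L^2/\varepsilon)\,\mathbb E|d|+N\rho .$$
The number of possible elements of $Z$ is at most $2LN^2/\sigma+N\le U$. This proves property 3. □

## Appendix C: Proof for Lemma 3

Given the past, step 3 of Algorithm 2 sets $\tilde X_j=1$ with probability exactly $q_j$. So $(\omega,Z,\tilde X)$ has the same distribution as $(\omega,Z,X)$. In particular, $Z$ is almost surely the hint of $(\omega,\tilde X)$, and step 4 identifies the slot arcs of the corresponding cut $C$.

Every real firing that is delivered is a fired slot of $\tilde X$ outside $C$. If user $v$ becomes sensitive, then $G(\tilde X)$ has a route through user arc $v$ that avoids all slot arcs of $C$. That user arc must lie in $C$. This proves the bound on the size.

The blocked firings with $\tilde X_j=1$ are slot arcs of $C$. The expected number of the others is $\sum_j\mathbb E(w_j-q_j)^+$.

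Let $\mathrm{KL}(q\|p)$ denote the relative entropy of two Bernoulli distributions. For $q\le p$ it is at least $(p-q)^2/(2p)$. Hence, for $q<w_j$,
$$\mathrm{KL}(q\|p_j)\ge\frac{(\varepsilon w_j+(w_j-q))^2}{2(1+\varepsilon)w_j}\ge\frac{4\varepsilon w_j(w_j-q)}{4w_j}=\varepsilon(w_j-q).$$
The coordinates of $X$ are independent of one another and of $\omega$. The chain rule for mutual information gives
$$\varepsilon\sum_j\mathbb E(w_j-q_j)^+\le\sum_j\mathbb E\,\mathrm{KL}(q_j\|p_j)=I(X;Z\mid\omega)\le H(Z).$$

Finally, an element that belongs to $Z$ with probability $\pi$ has an indicator of entropy at most $\pi\ln(e/\pi)\le L\pi+e^{-L}$. Summing over the at most $U$ possible elements gives $H(Z)\le L\,\mathbb E|Z|+Ue^{-L}$. □
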